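# Short Steps Improve the Worst-Case Rate of Subspace Conjugate Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the step-length of the algorithm that takes its search direction from an exact quadratic model on the span of the current gradient and the last $m$ steps. The algorithm is never restarted. The worst case is taken over convex quadratic functions with condition number at most $\kappa$ and over the steps that are stored initially. With exact line searches, the asymptotic number of iterations per digit is of order $\kappa$ for every $m$. It falls to $O(\kappa^{2/3})$ if $m\ge\kappa^{1/3}$ and every step is between $\kappa^{-2/3}$ and $2\kappa^{-2/3}$ times the exact one. When $\kappa$ and $m/\kappa^{1/3}$ tend to infinity, the best constant fraction of the exact step is asymptotic to $(3\pi/\kappa)^{2/3}$, and its convergence factor is $1-(\frac12+o(1))(3\pi/\kappa)^{2/3}$. For $m=1$ and $m=2$ we find the exact worst-case factor on a range of step-lengths. The upper bounds for constant step-lengths also hold for runs that converge to a nondegenerate minimizer of a twice continuously differentiable function.

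**Key words:** conjugate gradient, subspace, inexact line search, rate of convergence.

**Running title:** Short steps in subspace algorithms.

## 1. Introduction

We consider methods for the problem

$$\min_{x\in\Re^n} f(x) \tag{1.1}$$

whose iterations have the form

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k , \tag{1.2}$$

and we write $g_k=\nabla f(x_k)$. In the conjugate gradient method, $d_k$ is a combination of $g_k$ and $d_{k-1}$. On a convex quadratic function the method terminates if $d_0=-g_0$ and all line searches are exact. With another first direction its convergence is usually only linear (Crowder and Wolfe [2], Powell [9], Yuan [13]). The second situation is the relevant one for a general function, because a method without restarts reaches the neighbourhood of the solution with directions that were formed elsewhere.

Stoer and Yuan [12] pointed out that the error of an inexact line search cannot be removed along conjugate directions. They proposed to obtain $d_k$ by minimizing a quadratic model on

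$$\Omega_k=Span(g_k,s_{k-1},\dots,s_{k-m}), \tag{1.3}$$

with $m=1$ or $m=2$. Their approach was developed further by Dai and Kou [3], among others. If $f$ itself is minimized on $x_k+\Omega_k$, one obtains the memory gradient methods of Miele and Cantrell [7] and of Cragg and Levy [1].

The closest results on rates that we know concern the full step to the subspace minimizer. Let $\kappa$ denote the condition number. Kuruzov, Dorofeev and Gasnikov [5] proved that minimization over the last $m$ gradients and steps needs at least order $\kappa/m$ iterations per digit on some uniformly convex functions, if $m$ is below a multiple of $\sqrt\kappa$. They showed that (1.3) with $m=1$ can be slow even when $f$ is quadratic near its minimizer. They also obtained the order $\sqrt\kappa$ by putting old gradients, or geometric averages of gradients and steps, into the subspace. Shen and Liang [11] gave bounds better than those of steepest descent for the analogous eigenvalue iteration. For steepest descent itself, Raydan and Svaiter [10] observed that relaxing the exact step helps in practice.

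The algorithms of [12] were designed to tolerate inexact line searches. In this paper we ask whether they can gain from them: which fraction of the exact step gives the best worst-case rate? We assume that the model is exact and allow arbitrary initial stored steps. Let $R$ be the worst root-convergence factor on quadratic functions when the fraction is a constant $\alpha\in(0,2)$. We prove that, as $\kappa\to\infty$ and $m/\kappa^{1/3}\to\infty$,

$$1-R\sim\frac{2\pi}{(\pi-2)\kappa}\quad\text{for }\alpha=1,\qquad\qquad \sup_\alpha\,(1-R)\sim\frac12\Big(\frac{3\pi}{\kappa}\Big)^{2/3}. \tag{1.4}$$

Thus the exact line search loses a factor of order $\kappa^{1/3}$. In Section 3 we show by an elementary argument that the step-lengths may vary freely within a factor of two without losing the exponent $2/3$. Section 4 proves (1.4), and Section 5 gives exact factors for the two subspaces of [12]. In Section 6 we show that the loss also occurs from the usual steepest descent start when $f$ is not quadratic.

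## 2. Quadratic Model for $Span(g_k,s_{k-1},\dots,s_{k-m})$

In this section we collect the orthogonality relations that will be used. Throughout, $m\ge1$ and $\kappa>1$. The direction $d_k$ solves

$$\min_{d\in\Omega_k}\ g_k^Td+\tfrac12d^TB_kd , \tag{2.1}$$

where $B_k$ is symmetric and positive definite. Because $s_k\in\Omega_k$, we have

$$g_k+B_kd_k\ \perp\ g_k,\ s_k,\ s_{k-1},\dots,s_{k-m}. \tag{2.2}$$

In [12] the model is built from the equations $B_ks_j=g_{j+1}-g_j$ for the stored steps, and from one more number $\rho_k=g_k^TB_kg_k$. If $f$ is quadratic with Hessian $A$, these equations hold for $A$. We give $\rho_k$ its true value, so that we may set $B_k=A$.

For a general function and a run that converges to $x^*$, we assume only that $B_k\to\nabla^2f(x^*)$. This covers $B_k=\nabla^2f(x_k)$. It also covers the exact minimization of a uniformly convex $f$ on $x_k+\Omega_k$, where $B_k$ is the mean Hessian between $x_k$ and $x_k+d_k$.

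By a translation and a scaling, we always take $x^*=0$ and assume that the eigenvalues of $A=\nabla^2f(x^*)$ lie in $[1,\kappa]$. We write $\langle u,v\rangle=u^TAv$ and $\|u\|_A^2=\langle u,u\rangle$.

For the rest of this section let $f(x)=\frac12x^TAx$ and $B_k=A$. The exact line search then gives $\alpha_k=1$, so $\alpha_k$ is the fraction of the exact step that is taken. It satisfies the strong Wolfe conditions with constants $b_1,b_2$ if $b_1\le1-\alpha_k/2$ and $|1-\alpha_k|\le b_2$. Put

$$z_{k+1}=x_k+d_k,\qquad h_k=Az_k,\qquad F_k=\|z_k\|_A^2 . \tag{2.3}$$

Then

$$g_{k+1}=(1-\alpha_k)g_k+\alpha_kh_{k+1},\qquad h_{k+1}^Tg_k=0,\qquad F_{k+1}\le\|x_k\|_A^2\le\|g_k\|_2^2 . \tag{2.4}$$

If $1\le i\le j\le i+m$, the vector $z_i-z_j$ is a combination of $s_{i-1},\dots,s_{j-1}$, so it is orthogonal to $h_j$ by (2.2). Hence $\|z_i-z_j\|_A^2=F_i-F_j$. In particular $F_k$ does not increase, and

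$$\|h_i-h_j\|_2^2\le\kappa(F_i-F_j),\qquad 1\le i\le j\le i+m . \tag{2.5}$$

## 3. Algorithm and Convergence Analysis

In this section we state the algorithm and bound its error for short steps of varying length.

**Algorithm 3.1**

Step 1 *Choose $x_0$ and $s_{-1},\dots,s_{-m}$ in $\Re^n$; set $k=0$.*

Step 2 *If $g_k=0$ then stop; compute $d_k$ from (2.1).*

Step 3 *Choose $\alpha_k\in(0,2)$; define $s_k$ and $x_{k+1}$ by (1.2).*

Step 4 *Increase $k$ by one and go to Step 2.*

We call $s_{-1}=\dots=s_{-m}=0$ the standard start. After a stop, all errors are taken to be zero.

**Theorem 3.2** *Let $f(x)=\frac12x^TAx$ and $B_k=A$, and let the initial stored steps be arbitrary. Assume that $0<\alpha\le\frac12$ and that $\alpha\le\alpha_k\le2\alpha$ for all $k$. Put $\nu=\min[m,\lfloor\alpha^{-1/2}\rfloor]$. Then, for all $K\ge1$,*

$$f(z_{K+\nu})\le\max\big[\kappa e^{-\alpha K/2},\ e^{-\nu K/(256\kappa)}\big]\,f(x_0). \tag{3.1}$$

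**Proof** We may assume $F_{K+\nu}>0$, so that $g_0,\dots,g_K$ are nonzero. Fix $k<K$, and put

$$h=h_{k+1},\qquad h'=h_{k+\nu+1},\qquad \Delta=\sqrt{\kappa(F_{k+1}-F_{k+\nu+1})} .$$

By (2.5), any two of $h_{k+1},\dots,h_{k+\nu+1}$ are within distance $\Delta$. By (2.4),

$$g_{k+\nu}=\beta g_k+(1-\beta)\bar h ,$$

where $\bar h$ is a convex combination of $h_{k+1},\dots,h_{k+\nu}$ and $0\le\beta\le(1-\alpha)^\nu\le1/(1+\nu\alpha)$. Because $h'\perp g_{k+\nu}$ and $h\perp g_k$, it follows that

$$\bar h^Th'=\frac{\beta}{1-\beta}(h-h')^Tg_k\le\frac{\Delta\|g_k\|_2}{\nu\alpha}. \tag{3.2}$$

If $\Delta\le\|h\|_2/4$, we also have

$$\bar h^Th'=\tfrac14\|\bar h+h'\|_2^2-\tfrac14\|\bar h-h'\|_2^2\ge\big(\tfrac9{16}-\tfrac1{64}\big)\|h\|_2^2\ge\tfrac12\|h\|_2^2 .$$

Hence in all cases $\Delta\ge\min[\|h\|_2/4,\ \nu\alpha\|h\|_2^2/(2\|g_k\|_2)]$. Let $Y=4\alpha\|h\|_2^2/\|g_k\|_2^2$. Using (2.4) and $\nu^2\alpha\le1$, we obtain

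$$\log\frac{F_{k+1}}{F_{k+\nu+1}}\ge\frac{\Delta^2}{\kappa\|g_k\|_2^2}\ge\frac{\nu^2}{64\kappa}\min[Y,Y^2]\ge\frac{\nu^2}{64\kappa}\Big(Y-\frac14\Big). \tag{3.3}$$

On the other hand, (2.4) gives $\|g_{k+1}\|_2^2\le(1-\alpha+\alpha Y)\|g_k\|_2^2$, so that

$$Y\ge1+\frac1\alpha\log\frac{\|g_{k+1}\|_2^2}{\|g_k\|_2^2}. \tag{3.4}$$

We insert (3.4) in (3.3) and sum over $0\le k<K$. Each term $\log(F_i/F_{i+1})\ge0$ occurs at most $\nu$ times on the left. Therefore

$$\log\frac{F_1}{F_{K+\nu}}\ge\frac{\nu}{64\kappa}\Big(\frac{3K}4+\frac1\alpha\log\frac{\|g_K\|_2^2}{\|g_0\|_2^2}\Big). \tag{3.5}$$

If $\|g_K\|_2^2\ge e^{-\alpha K/2}\|g_0\|_2^2$, the right-hand side is at least $\nu K/(256\kappa)$. Otherwise $F_{K+\nu}\le\|g_K\|_2^2\le\kappa e^{-\alpha K/2}\|x_0\|_A^2$. In both cases (3.1) holds. QED

The iterates follow the points $z_k$. Indeed, $f(x_{k+1})-f(z_{k+1})=(1-\alpha_k)^2[f(x_k)-f(z_{k+1})]$, which implies

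$$f(x_{k+j})\le f(z_{k+1})+(1-\alpha)^{2j}f(x_0).$$

Thus, if $\kappa\ge3$, $\alpha=\kappa^{-2/3}$ and $m\ge\kappa^{1/3}$, then $f(x_k)\le\epsilon f(x_0)$ after $O(\kappa^{2/3}\log(\kappa/\epsilon))$ iterations, for any $\epsilon\in(0,1)$.

## 4. The Worst Case for a Constant Step-Length

From now on $\alpha_k=\alpha\in(0,2)$. We define $R=R(m,\alpha,\kappa)$ as the supremum of

$$\limsup_{k\to\infty}\|x_k\|_2^{1/k} \tag{4.1}$$

over all dimensions, all functions $\frac12x^TAx$ with eigenvalues in $[1,\kappa]$, and all choices in Step 1, with $B_k=A$. The case $n=1$ shows that

$$R\ge|1-\alpha| . \tag{4.2}$$

To compare $R$ with a trial value $r\in(|1-\alpha|,1)$, we put

$$t=\frac{1-\alpha}r,\qquad \zeta=e^{i\theta},\qquad D_a=|1-a\zeta|^2,\qquad W=\frac1{D_rD_t}. \tag{4.3}$$

Note that $|t|<1$. Let $M[\cdot]$ denote the mean over $\theta\in[0,2\pi]$, and let $a_+=\max[a,0]$. For $j\ge0$ we have

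$$M\big[\zeta^{j+1}(1-r\bar\zeta)(1-t\bar\zeta)W\big]=M\Big[\frac{\zeta^{j+1}}{(1-r\zeta)(1-t\zeta)}\Big]=0 . \tag{4.4}$$

Hence the moments $c_j=M[W\cos j\theta]$ satisfy

$$c_{j+1}-(r+t)c_j+rt\,c_{j-1}=0\quad(0\le j\le m),\qquad c_{-1}=c_1 . \tag{4.5}$$

Since $1+rt\neq0$, these equations determine $c_1,\dots,c_{m+1}$ from $c_0$. Poisson's formula gives

$$\Lambda:=M[(\cos\theta-t)W]=M\Big[\frac{\zeta}{(1-t\zeta)D_r}\Big]=\frac r{\alpha(1-r^2)} . \tag{4.6}$$

The first lemma yields upper bounds. Its use of exponential weights and Parseval's identity is familiar from the frequency analysis of first order methods (see [6]).

**Lemma 4.1** *Assume that a cosine polynomial $P$ of degree at most $m+1$ satisfies*

$$P(\theta)\ge(t-\cos\theta)_+\ \text{ for all }\theta,\qquad(\kappa-1)M[PW]<\Lambda . \tag{4.7}$$

*Then $R\le r$. Moreover, (4.1) is at most $r$ for every run on a twice continuously differentiable function such that $x_k\to0$, $\nabla f(0)=0$ and $B_k\to A=\nabla^2f(0)$, where $A$ has its eigenvalues in $[1,\kappa]$.*

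**Proof** We have

$$\alpha(g_k+B_kd_k)=A\big(x_{k+1}-(1-\alpha)x_k\big)+o(\|x_k\|_2+\|x_{k+1}\|_2)$$

and $g_k=Ax_k+o(\|x_k\|_2)$. The remainders vanish in the quadratic case. Put $\xi_k=x_k/r^k$ and consider

$$\langle\xi_{k+1}-t\xi_k,\ \xi_{k-j}-r\xi_{k+1-j}\rangle\quad(0\le j\le m),\qquad\langle\xi_{k+1}-t\xi_k,\ A\xi_k\rangle . \tag{4.8}$$

Given $\eta>0$, (2.2) shows that there is $k_0\ge m$ such that, for $k\ge k_0$, each of these numbers has modulus at most $\eta\sum_{i=k-m}^{k+1}\|\xi_i\|_A^2$.

Fix $N>k_0$. We redefine the sequence outside $0\le k\le N$ by setting $\xi_k=0$ for $k<0$ and $\xi_{k+1}=t\xi_k$ for $k\ge N$. The new sequence is summable, and (4.8) vanishes for $k\ge N$ and for $k<-1$. Let

$$X(\theta)=\sum_k\xi_k\zeta^k,\qquad c_j=\sum_k\langle\xi_k,\xi_{k-j}\rangle=M[X^*AX\cos j\theta].$$

Call a quantity small if its modulus is at most $C\eta c_0+C'$, where $C$ is independent of $\eta$ and $N$, and $C'$ is independent of $N$. The sum over $k$ of each expression in (4.8) is small.

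The first $m+1$ sums are the left-hand sides of (4.5) for the present $c_j$. Hence $c_j-c_0M[W\cos j\theta]/M[W]$ is small for $0\le j\le m+1$. The last sum is

$$M[(\cos\theta-t)X^*A^2X]\ \ge\ M\big[(\cos\theta-t-(\kappa-1)P)X^*AX\big], \tag{4.9}$$

where we used $X^*AX\le X^*A^2X\le\kappa X^*AX$. Up to a small quantity, the right-hand side equals

$$c_0\,\frac{\Lambda-(\kappa-1)M[PW]}{M[W]} ,$$

which is a positive multiple of $c_0$. Taking $\eta$ sufficiently small, we find that $c_0$ is bounded independently of $N$. Therefore $\sum_k\|x_k\|_A^2/r^{2k}<\infty$. QED

All upper bounds on $R$ below come from this lemma, so they hold for such nonquadratic runs too. For lower bounds we use runs in which each iteration is a fixed orthogonal map times a contraction, as in the examples of [2] and [5].

**Lemma 4.2** *Let $\mu$ be a positive measure with finite support $Z$ on the unit circle, symmetric under conjugation, such that*

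$$\int\zeta^j\,d\mu=M[\zeta^jW],\qquad|j|\le m+1 . \tag{4.10}$$

*Assume that $Z$ has $m+2$ points, or that $\cos\theta$ takes only two values on $Z$. Let $Q=\int(t-\cos\theta)_+\,d\mu$. If $(\kappa-1)Q\ge\Lambda$, then there is a run on a quadratic function with eigenvalues in $[1,\kappa]$ such that $\|x_k\|_2=r^k\|x_0\|_2>0$ for all $k$. In particular $R\ge r$.*

**Proof** Let $\lambda=1$ where $\cos\theta\ge t$, and $\lambda=1+\Lambda/Q\le\kappa$ elsewhere. Then

$$\int\lambda(\cos\theta-t)\,d\mu=0 . \tag{4.11}$$

On $Z$, the function $\lambda$ is a real combination of $\zeta,1,\zeta^{-1},\dots,\zeta^{-m}$. In the first case this follows by Lagrange interpolation of $\zeta^m\lambda$, the coefficients being real by symmetry. In the second case $\lambda$ is affine in $\cos\theta$.

Take the real space of functions $x$ on $Z$ with $x(\bar\zeta)=\overline{x(\zeta)}$, with the Euclidean product $\int x\,\overline{x'}\lambda^{-1}d\mu$. Let $A$ be multiplication by $\lambda$, so that $\langle x,x'\rangle=\int x\,\overline{x'}\,d\mu$. For all integers $k$ define

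$$x_k=(r\zeta)^k,\qquad s_k=x_{k+1}-x_k,\qquad z_{k+1}=x_k+\frac{s_k}\alpha=\frac{(r\zeta)^{k+1}(1-t\bar\zeta)}{\alpha}\ne0 .$$

By (4.4), (4.10) and (4.11),

$$\langle z_{k+1},s_{k-j}\rangle=0\quad(0\le j\le m),\qquad\langle z_{k+1},Ax_k\rangle=0 . \tag{4.12}$$

Let $S=Span(s_k,\dots,s_{k-m})$. The gradient $Ax_k$ lies in $Span(x_{k+1},\dots,x_{k-m})=Span(z_{k+1})+S$, so (4.12) shows that it lies in $S$.

It does not lie in $Span(s_{k-1},\dots,s_{k-m})$. Indeed, that space is conjugate to $z_k$, whereas $x_k=(1-\alpha)x_{k-1}+\alpha z_k$ and (4.12) give $\langle z_k,Ax_k\rangle=\alpha\langle z_k,Az_k\rangle>0$. Hence $\Omega_k=S$, and $z_{k+1}$ minimizes $f$ on $x_k+\Omega_k$. Thus Algorithm 3.1 generates the points $x_k$. QED

The two lemmas nearly meet when $m$ is large. Define

$$u=(t-\cos\theta)_+W,\qquad J=M[u],\qquad U=\max_\theta u . \tag{4.13}$$

**Lemma 4.3** *If $(\kappa-1)(J+2U/m)<\Lambda$, then $R\le r$. If $(\kappa-1)(J-2U/m)\ge\Lambda$, then $R\ge r$. When $\alpha\ge1$, the condition $(\kappa-1)J\ge2\Lambda$ also implies $R\ge r$.*

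**Proof** Let $V$ be a polynomial of degree at most two that is positive on $[-1,1]$, and let $c>0$. The polynomial $t-x-cV(x)$ is negative at $x=1$, so it is positive on at most one subinterval of $[-1,1]$. Hence the set where $(t-\cos\theta)_+/V(\cos\theta)>c$ consists of at most two arcs. This applies to $u$.

We use Selberg's majorant ([8], Chapter 1): the indicator function of an arc of length $l$ is bounded above by a trigonometric polynomial of degree at most $m-1$ with mean $l/(2\pi)+1/m$. For $\eta>0$ we have

$$u\le\eta+\eta\sum_{i\ge1}\mathbf 1_{\{u>i\eta\}}\le\eta+u ,$$

and the sum has at most $U/\eta$ nonzero terms. Thus $u$ has a majorant of degree at most $m-1$ with mean at most $J+\eta+2U/m$. We take its even part and multiply by $D_rD_t$. For small $\eta$ this gives a polynomial satisfying (4.7), which proves the first assertion.

For the other assertions we use the Szegő quadrature rules of $W$ (see [4]), which we derive directly. Write

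$$\Phi(\zeta)=\zeta^m\frac{(\zeta-r)(\zeta-t)}{(1-r\zeta)(1-t\zeta)}=e^{i\gamma(\theta)},\qquad\gamma'=m+\frac{1-r^2}{D_r}+\frac{1-t^2}{D_t}>m . \tag{4.14}$$

For $\tau=\pm1$, the equation $\Phi=\tau$ has $m+2$ roots on the circle, spaced by $2\pi$ in the variable $\gamma$. Let $\mu_\tau$ have mass $W/\gamma'$ at each root. This measure is symmetric. Poisson summation in $\gamma$ gives

$$\int\zeta^j\,d\mu_\tau=\sum_{l=-\infty}^\infty\tau^lM[\zeta^jW\Phi^l] .$$

For $l\ge1$ and $|j|\le m+1$, the function

$$\zeta^jW\Phi^l=\frac{\zeta^{j+m+2}\,\Phi^{l-1}}{(1-r\zeta)^2(1-t\zeta)^2}$$

is analytic in the disc and zero at the origin, so its mean vanishes. The terms with $l\le-1$ vanish by conjugation. Therefore (4.10) holds.

The number $Q$ of Lemma 4.2 is the sum over the roots of

$$G=\frac u{\gamma'}=\frac{(t-\cos\theta)_+}{mD_rD_t+(1-r^2)D_t+(1-t^2)D_r}. \tag{4.15}$$

We have $G\le U/m$ and $\int G\,d\gamma=2\pi J$. Each set $\{G>c\}$ consists of at most two arcs, and an arc of $\gamma$-length $\Gamma$ contains at least $\Gamma/(2\pi)-1$ roots. Integration over $0<c<\max G$ gives $Q\ge J-2U/m$. Lemma 4.2 now proves the second assertion.

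If $\alpha\ge1$, then $t\le0$. Divide the numerator and the denominator of (4.15) by $D_r$. As functions of $\cos\theta$, the new numerator does not increase and the new denominator does not decrease. So every nonempty set $\{G>c\}$ is a single arc containing $\theta=\pi$. For $\tau=\Phi(-1)$ this arc contains at least $\max[1,\Gamma/(2\pi)-1]\ge\Gamma/(4\pi)$ roots. Hence $Q\ge J/2$. QED

It remains to estimate $J$ and $U$. Put

$$p=\frac{1-r}{1+r},\qquad q=\frac{1-t}{1+t},\qquad C=(1+r)^2(1+t).$$

The substitution $v=\tan(\theta/2)$ gives

$$u=\frac{(v^2-q)_+(1+v^2)}{C(v^2+p^2)(v^2+q^2)},\qquad J=\frac2{\pi C}\int_{\sqrt q}^\infty\frac{(v^2-q)\,dv}{(v^2+p^2)(v^2+q^2)} . \tag{4.16}$$

For $v^2\ge q$, the product $(v^2+p^2)(v^2+q^2)$ lies between $v^4$ and $(1+p^2/q)(1+q)v^4$. Also $(1-q/v^2)(1+1/v^2)\le(1+q)^2/(4q)=1/(1-t^2)$. Consequently

$$\frac{J_0}{(1+p^2/q)(1+q)}\le J\le J_0:=\frac4{3\pi(1+r)^2\sqrt{1-t^2}},\qquad U\le\frac1{C(1-t^2)} . \tag{4.17}$$

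**Theorem 4.4** *If $1\le\alpha<2$, then for every $m$*

$$1-R\le\frac{4\pi}{\kappa-1}. \tag{4.18}$$

*If $0<\alpha\le1$, then for every $m$*

$$\frac1{1-R}\le\frac2\alpha+\kappa\Big(\sqrt\alpha+\frac3m\Big), \tag{4.19}$$

*and for $m\ge8\pi/\sqrt\alpha$*

$$\frac1{1-R}\ge\max\Big[\frac1\alpha,\ \frac{(\kappa-1)\sqrt\alpha}{16\pi}\Big]. \tag{4.20}$$

**Proof** Write $r=1-\delta$. First let $\alpha\ge1$ and $\delta=4\pi/(\kappa-1)$. By (4.2) we may assume that $r>|1-\alpha|$. The derivative of $\arctan[t\sin\theta/(1-t\cos\theta)]$ is $t(\cos\theta-t)/D_t$. Since $D_r\le4$, it follows that

$$J\ge\frac14M\Big[\frac{(t-\cos\theta)_+}{D_t}\Big]=\frac{\arcsin t}{4\pi t}\ge\frac1{4\pi},$$

with the limiting value at $t=0$. Also $\Lambda\le1/(2\delta)$. The last assertion of Lemma 4.3 gives (4.18).

Now let $\alpha\le1$ and $0<\delta\le\alpha/2$. Then $r\ge\frac12$ and $r^2\ge1-\alpha$. Hence

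$$0\le t\le r,\qquad 1-t^2\ge\alpha,\qquad p\le q\le\alpha,\qquad p\le\tfrac13 .$$

Using $(1+q)\sqrt{1-t^2}=2\sqrt q$, we obtain from (4.17)

$$\frac1{2\pi\sqrt\alpha}\le(1+r)^2J\le\frac4{3\pi\sqrt\alpha},\qquad(1+r)^2U\le\frac1\alpha ,$$

while (4.6) gives

$$\frac3{4\alpha\delta}\le(1+r)^2\Lambda\le\frac2{\alpha\delta}.$$

Thus $(\kappa-1)(J+2U/m)/\Lambda<\kappa\delta(\sqrt\alpha+3/m)$. If $1/\delta$ is the right-hand side of (4.19), this ratio is less than one, which proves (4.19).

If $m\ge8\pi/\sqrt\alpha$, then

$$(\kappa-1)(J-2U/m)/\Lambda\ge(\kappa-1)\delta\sqrt\alpha/(8\pi).$$

Take $\delta=8\pi/((\kappa-1)\sqrt\alpha)$. If $\delta\le\alpha/2$, Lemma 4.3 gives $1-R\le\delta$. Otherwise (4.2) gives $1-R\le\alpha<2\delta$. Together with (4.2), this proves (4.20). QED

We can now find the constants and the best step-length.

**Theorem 4.5** *(i) Fix $\alpha\in(0,2)$ and put $w=\sqrt{\alpha/(2-\alpha)}$. As $m$ and $\kappa$ tend to infinity in any manner,*

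$$\kappa(1-R)\to c(\alpha):=\frac{\pi}{(1+w^{-2})\arctan w-w^{-1}} . \tag{4.21}$$

*The function $c$ decreases strictly from $+\infty$ to $2$, and $c(1)=2\pi/(\pi-2)$.*

*(ii) Let $\kappa\to\infty$ and $m/\kappa^{1/3}\to\infty$, and put $\alpha^*=(3\pi/\kappa)^{2/3}$. Then*

$$\sup_{0<\alpha<2}\frac{1-R(m,\alpha,\kappa)}{\alpha^*}\to\frac12 . \tag{4.22}$$

*A sequence of step-lengths $\alpha$ attains this limit if and only if $\alpha/\alpha^*\to1$.*

**Proof** (i) Fix $b>0$ and let $r=1-b/\kappa$. Then $p\to0$, $q\to w^2$ and $C\to4(2-\alpha)$. Moreover $U$ is bounded and $\Lambda\sim\kappa/(2\alpha b)$. For $p=0$, partial fractions show that the integral in (4.16) equals

$$q^{-1}\big[(1+q^{-1})\arctan\sqrt q-q^{-1/2}\big].$$

Hence $(\kappa-1)(J\pm2U/m)/\Lambda\to b/c(\alpha)$. Applying Lemma 4.3 for $b<c(\alpha)$ and for $b>c(\alpha)$, we obtain (4.21). The denominator in (4.21) has derivative $2(w-\arctan w)/w^3>0$, and it increases from $0$ to $\pi/2$.

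(ii) Take any sequence of step-lengths, and pass to a subsequence on which $\alpha/\alpha^*\to a\in[0,\infty]$. If $a=0$, then $1-R=o(\alpha^*)$ by (4.2). If $a=\infty$, then $m\sqrt\alpha\to\infty$, and the same conclusion follows from (4.18) and (4.20).

Let $0<a<\infty$. Fix $b\in(0,1)$ and take $r=1-b\alpha$. Then $1-t^2\sim2(1-b)\alpha$, $q\to0$ and $p^2/q\to0$. By (4.6) and (4.17),

$$J\sim\frac1{3\pi\sqrt{2(1-b)\alpha}},\qquad\frac U{mJ}=O\Big(\frac1{m\sqrt\alpha}\Big)\to0,\qquad\Lambda\sim\frac1{2b\alpha^2}.$$

Therefore

$$\frac{(\kappa-1)(J\pm2U/m)}\Lambda\to\Big(\frac{2a^3b^2}{1-b}\Big)^{1/2}. \tag{4.23}$$

This limit increases with $b$, and it equals one at a unique $b_a\in(0,1)$. Lemma 4.3 shows that $(1-R)/\alpha^*\to ab_a$. Finally,

$$(ab_a)^3=\tfrac12b_a(1-b_a)\le\tfrac18 ,$$

with equality exactly when $b_a=\frac12$, that is, when $a=1$. QED

## 5. Two and Three Dimensional Subspaces

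For the models (2.10) and (4.6) of [12] with the true value of $\rho_k$, Lemmas 4.1 and 4.2 meet exactly on a range of step-lengths. The case $m=\alpha=1$ is the conjugate gradient method without restarts, which is the subject of [2], [9], [13] and of Section 4.5 of [5]. We include it for comparison.

**Theorem 5.1** *(i) If $m=1$ and $8\kappa/(\kappa^2+6\kappa+1)\le\alpha\le1$, then*

$$1-R^2=\frac{8\kappa\alpha(2-\alpha)}{\alpha(\kappa-1)^2+8\kappa}. \tag{5.1}$$

*(ii) Let $m=2$ and $0<\alpha\le1$. If $r\in(0,1)$ satisfies $r^2\ge3(1-\alpha)$ and*

$$\alpha(\kappa+1)^2(1-r^2)=\kappa(1+\alpha+r^2)^2 , \tag{5.2}$$

*then $R=r$. This applies to $\alpha=1$ for all $\kappa$, and to each $\alpha\in(\frac23,1)$ for large $\kappa$.*

**Proof** Let $\omega=\cos\theta-t$ and $E[\cdot]=M[\,\cdot\,W]/M[W]$. The first two equations of (4.5) read

$$E[\omega]=\frac{r(1-t^2)}{1+rt},\qquad E\big[2\omega^2+(3t-r)\omega-(1-t^2)\big]=0 . \tag{5.3}$$

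In each case we find a measure that is admissible in Lemma 4.2, and a polynomial $\Pi(\omega)\ge|\omega|$ of degree at most $m+1$ with equality on the support of that measure. Put $\sigma(r)=E[\Pi]/E[\omega]$ and $P=(\Pi-\omega)/2$. Then

$$Q=M[PW]=\tfrac12\Lambda(\sigma(r)-1).$$

We shall see that $\sigma$ decreases strictly in $r$ for fixed $\alpha$. If $\sigma(r)=(\kappa+1)/(\kappa-1)$, Lemma 4.2 then applies at $r$ and Lemma 4.1 at all larger trial values, so $R=r$.

(i) Assume $r^2\ge1-\alpha$, so that $0\le t\le r$. Define $a>0$ and $\Pi$ by

$$a^2=E[\omega^2]=\frac{(1-t^2)(1+r^2-2rt)}{2(1+rt)},\qquad\Pi(\omega)=\frac{\omega^2+a^2}{2a}.$$

The inequality $a\le1-t$ is equivalent to $t(3-r)\le1+r$, which follows from $t\le r$. So both values $\omega=\pm a$ occur on the circle. The symmetric measure on these points with total mass $M[W]$ and $\int\omega\,d\mu=\Lambda$ is positive and satisfies (4.10). We find

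$$\sigma(r)^2=\frac{a^2}{E[\omega]^2}=1+\frac{\alpha(1-r^2)}{2(r^2-(1-\alpha)^2)},$$

which is decreasing. The equation $\sigma(r)=(\kappa+1)/(\kappa-1)$ gives (5.1), and its solution satisfies $r^2\ge1-\alpha$ in the stated range of $\alpha$.

(ii) Assume $r^2\ge3(1-\alpha)$, so that $0\le t\le r/3$. We use the measure $\mu_{-1}$ from the proof of Lemma 4.3. The equation $\Phi=-1$ is equivalent to $2\omega^2+(3t-r)\omega-(1-t^2)=0$. Its roots $a>0>-b$ satisfy

$$a-b=\frac{r-3t}2\in\Big[0,\frac12\Big),\qquad ab=\frac{1-t^2}2 .$$

Since $ab\ge\frac12(\frac12+a-b)$, we have $b\ge\frac12$. The cubic

$$\Pi(\omega)=\omega+\frac{2(\omega-a)^2(2b^2-(a-b)\omega)}{(a+b)^3}=-\omega+\frac{2(\omega+b)^2(2a^2-(a-b)\omega)}{(a+b)^3}$$

therefore satisfies $\Pi(\omega)\ge|\omega|$ for all $\omega\le1$, with equality at $a$ and $-b$. At these two points $|\omega|=(2ab+(a-b)\omega)/(a+b)$. Using (4.10) and (5.3), we obtain

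$$\sigma(r)=\frac{1+\alpha+r^2}{2r(a+b)},\qquad\sigma(r)^{-2}=1-\frac{4\alpha(1-r^2)}{(1+\alpha+r^2)^2}.$$

Thus $\sigma$ is decreasing, and $\sigma(r)=(\kappa+1)/(\kappa-1)$ is equation (5.2). QED

## 6. The Standard Start and Discussion

On a quadratic function, the standard start with $\alpha=1$ gives the ordinary conjugate gradient method. For a general function it gives no protection against the slow runs. An example with $m=1$ is in [5], and the following construction works for every $m$.

**Theorem 6.1** *Let $\alpha=1$, $\kappa>4\pi+1$ and $0<\eta<1$. There is an infinitely differentiable function on $\Re^{m+2}$, with Hessian eigenvalues in $[1-\eta,\kappa+\eta]$ everywhere and in $[1,\kappa]$ at the minimizer, on which some run from the standard start has the convergence factor $1-4\pi/(\kappa-1)$. This holds both for $B_k=\nabla^2f(x_k)$ and for exact minimization on $x_k+\Omega_k$.*

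**Proof** Take the matrix $A$ and the run that prove (4.18), scaled so that $\|x_0\|_2<1$. By (4.12), the steps $s_{-1},\dots,s_{-m}$ are mutually conjugate and orthogonal to $g_0$. Orthonormalize them in this order to obtain $v_1,\dots,v_m$.

Let $\chi$ be smooth with values in $[0,1]$, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. The function

$$f_0(x)=\tfrac12\|x\|_2^2+\tfrac12\chi\big(N^{-1}\log\|x\|_2\big)\,x^T(A-I)x$$

has Hessian $I+\chi\cdot(A-I)+O(1/N)$ uniformly in $x$. Fix $N$ so that the remainder has norm at most $\eta/2$.

Let $\psi$ be smooth, equal to one near the origin, and supported in the ball of radius $\frac12$. Put $\tilde x_0=x_0$ and $\tilde x_j=\tilde x_{j-1}+l_jv_j$, and define

$$f(x)=f_0(x)-\sum_{j=1}^m\psi\Big(\frac{x-\tilde x_j}{l_j}\Big)\,\tilde x_{j-1}^T(x-\tilde x_j).$$

The $j$-th term has Hessian $O(\|\tilde x_{j-1}\|_2/l_j)$. Choose $l_1,\dots,l_m$ successively so large that these Hessians have norm at most $\eta/2$, and that the supports are disjoint and lie outside the ball of radius $e^N$. Then $f$ has the stated Hessian bounds. Moreover $\nabla f(\tilde x_j)=l_jv_j$ and $\nabla^2f(\tilde x_j)=I$ for $j\ge1$.

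From the standard start at $\tilde x_m$, the model steps lead to $\tilde x_{m-1},\dots,\tilde x_0$. Each new gradient is orthogonal to the subspace just used, so exact minimization gives the same points. On arrival at $x_0$, the last $j$ steps span the same space as $s_{-1},\dots,s_{-j}$, for every $j\le m$. Hence the algorithm continues along the given run. QED

Table 6.1 collects the values of $\lim\kappa(1-R)$ for fixed $\alpha$ that follow from Theorems 4.5 and 5.1.

TABLE 6.1

| stored steps | limit | range of $\alpha$ | value at $\alpha=1$ |
|---|---|---|---|
| $m=1$ | $4(2-\alpha)$ | $0<\alpha\le1$ | $4$ |
| $m=2$ | $(2+\alpha)^2/(2\alpha)$ | $2/3<\alpha\le1$ | $4.5$ |
| $m\to\infty$ | $c(\alpha)$ | $0<\alpha<2$ | $5.50\ldots$ |

In every row, a shorter step is better. The line search used in [12] has $b_2=0.9$, so it accepts $\alpha=0.1$, for which $c(\alpha)\approx20.8$. The step $\alpha^*$ is accepted only if $b_2$ is close to one.

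Relation (2.4) suggests why short steps help. They turn $g_k$ into a geometric average of the gradients $h_j$ at the earlier subspace minimizers. An average of this kind is stored explicitly in [5], where the subspace also contains the newest gradient and the order $\sqrt\kappa$ is reached. Here the average needs no extra vector, but $h_k$ itself need not lie in $\Omega_k$. Theorem 4.5 shows that, for large $m$ and constant step-lengths, the resulting exponent is exactly $2/3$. We do not claim that short steps are preferable to well-timed restarts, which also give the order $\sqrt\kappa$ on quadratic functions.

Three matters are left open. Our analysis needs an asymptotically exact model, so it does not cover the estimates of $\rho_k$ proposed in [12] and [3]. The slow runs of Lemma 4.2 for $\alpha\ne1$ use prescribed initial steps. Finally, we have no lower bound matching (4.19) when $m\ge2$ is much smaller than $\alpha^{-1/2}$. In particular, we do not know whether short steps already gain a power of $\kappa$ in the three dimensional subspace.
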